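# The Price of Precision in On-line Learning of Depth Two Neural Networks with Constant Fan-in

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine what one bit of input precision costs an on-line learner of depth two neural networks whose hidden nodes are threshold gates of constant fan-in. Let the $N$ inputs be integers of absolute value at most $P$, and let the output weights have $L_1$-norm at most $U$, where $P\ge U^2$. On examples that such a network classifies with margin 1, an algorithm of Auer, Kwek, Maass and Warmuth makes $O(U^2\ln(NP))$ mistakes. We show that the optimal mistake bound is, up to constant factors, the batch (fat-shattering) dimension *plus* $U\min\{U,\sqrt N\}\ln P$. The cost of precision is thus additive, and for fixed $N$ and fan-in at least two, polynomially many bits are free. The same phenomenon occurs for the square loss and the entropic loss.

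Efficient learners must pay more. If local pseudorandom generators with polynomial stretch exist, then for every $\varepsilon>0$ there is a constant fan-in for which all polynomial time learners make $\Omega(U^2\ln P)$ mistakes with only $N=U^\varepsilon$ inputs. The algorithm of Auer et al. is then optimal among efficient algorithms, although its price per bit is nearly the square of the optimal one.

## 1 Introduction

A threshold gate with real inputs cannot be learned on-line, because an adversary can run an endless binary search for the threshold. Auer, Kwek, Maass and Warmuth [AKMW96] therefore take the inputs from $\mathbf Z_P=\{-P,\dots,P\}$ when they learn depth two networks on-line. Their networks have $N$ inputs, any number of hidden threshold gates of constant fan-in $d$, and output weights of $L_1$-norm at most $U$. Their on-line bounds for logistic and linear output nodes contain the term $U^2\ln P$, while their batch bounds do not involve $P$. Each further bit of precision is thus charged about $U^2$.

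We ask what a bit really costs. Since $\log_2P$ is essentially the length of an input, it may be as large as any other parameter, and bounds that ignore logarithmic factors say nothing about this question.

The natural guess is that the on-line complexity is the batch complexity *times* $\ln P$, since each relevant hidden node has to be located to full precision. This guess is wrong. For fixed $N\ge d$ the batch dimension has order $U^{2d/(d+1)}$, and we show that the optimal mistake bound is
$$\Theta\big(U^{2d/(d+1)}+U\ln P\big).$$
So up to $U^{(d-1)/(d+1)}$ bits of precision cost only a constant factor. For general $N$ the price of a bit has order $U\min\{U,\sqrt N\}$, whatever the constant fan-in. The reason is that the high precision part of all hidden nodes can be described jointly, by a few shared input patterns.

Exploiting shared information can be computationally hard. We construct networks in which successive digits of the biases are seeds of a pseudorandom generator. Under a standard assumption, they force polynomial time learners to pay the full price $U^2$. For $N=U^\varepsilon$ and $P=2^U$ the optimal mistake bound is $O(U^{2+\varepsilon})$, whereas the best polynomial time mistake bound is $\Theta(U^3)$.

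### 1.1 Related results

A single gate of constant fan-in has mistake bound $\Theta(\ln P)$ [MT94]. For $N=d$, the exponent $2d/(d+1)$ is known from sparse approximation [Mak96], and Alon, Gonen, Hazan and Moran [AGHM23] showed that it governs the batch dimension. Sparse approximation leads to the product bound $O(U^{2d/(d+1)}\ln P)$. The general comparison of on-line and batch dimensions on finite domains in [BDGR22] is also multiplicative.

The closest precursor of our upper bound is another result of [AGHM23]: about $U$ gates, up to logarithmic factors, suffice to represent a sample if they may be combined by an arbitrary rule. That paper does not treat the on-line model.

We use several known ideas:

- Maurey's random sparsification [Pis81], in the multi-scale form used for the entropy of convex hulls [Car97].
- Covers built from unlabeled samples [ABM19]. Livni and Singla [LS26] use on-line chaining when a random preview of the sequence is given. Our learner has no preview and pays for guessing one.
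- The use of the minimax theorem to obtain a randomized representation of a class, as in [FX15].
- A saving of $\sqrt N$ from independent rounding errors, as in distributed counting [HYZ12].

Computational gaps in on-line learning are known for specially constructed classes [Blu94, BKST25]. Daniely and Vardi [DV21] used local generators to show that various networks cannot be learned efficiently at all. Our networks can be learned efficiently, and the generator determines the exact order of the best efficient mistake bound.

### 1.2 Organization of the paper

Section 2 explains how a shared sample describes the hidden nodes. Section 3.1 states the optimal bounds. The upper bound for the discrete loss is proved in Sections 3.2 and 3.3, and the lower bounds in Sections 3.4 and 3.5. Section 3.6 treats the other two losses. Section 4 deals with polynomial time algorithms.

## 2 Describing the hidden nodes by a shared sample

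Throughout, $N\ge d$, and constants in asymptotic notation may depend on $d$. We put $\operatorname{sign}0=1$. Let $X=\mathbf Z_P^N$, and let $\mathcal H$ be the set of functions $X\to\{0,1\}$ computed by threshold gates on at most $d$ inputs, including the two constants. For each $h\in\mathcal H$ fix a projection $p_h$ onto $d$ coordinates on which $h$ is a threshold function. The possible weighted sums at the output node form the class
$$\mathcal F(U)=\Big\{\sum_{h\in\mathcal H}u_hh:\ \|\mathbf u\|_1\le U\Big\}.$$

We need two classical facts. First, threshold functions label $m$ points of $\mathbf R^d$ in at most $2m^d$ ways [Cov65]. In particular,
$$|\mathcal H|\le 2N^d(2P+1)^{d^2}.\tag{1}$$
Second, every class of VC dimension $v$ has a deterministic learning rule, the one-inclusion rule, with the following property [HLW94]. For every target in the class and every distribution, its expected error after $m$ independent examples is at most $2v/(m+1)$.

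Let $Z=(\mathbf z_1,\dots,\mathbf z_m)\in X^m$ with $m=2^J$. For $h\in\mathcal H$ and $0\le j\le J$, give the first $2^j$ patterns of $Z$, labeled by $h$, to the one-inclusion rule for threshold functions on the projection $p_h$. Call its hypothesis $h_j:X\to\{0,1\}$. Set
$$\Delta_0h=h_0,\qquad \Delta_jh=h_j-h_{j-1}\quad(1\le j\le J),\qquad \Delta_{J+1}h=h-h_J,$$
so that $h=\sum_{j=0}^{J+1}\Delta_jh$.

For fixed $Z$ and $j\le J$, the function $\Delta_jh$ is determined by $p_h$ and the first $2^j$ labels. Hence
$$|\{\pm\Delta_jh:h\in\mathcal H\}|\le k_j:=4N^d2^{jd}\qquad(j\le J).\tag{2}$$
If $\mathbf z_1,\dots,\mathbf z_m,\mathbf x$ are drawn independently from any distribution, then $\Pr[h_j(\mathbf x)\ne h(\mathbf x)]\le2(d+1)2^{-j}$. Therefore
$$\mathbf E\,(\Delta_jh(\mathbf x))^2\le 6(d+1)2^{-j}\qquad(0\le j\le J+1).\tag{3}$$

The counts in (2) do not involve $P$, so precision is paid for in only two places. Writing down $Z$ takes about $mN\ln P$ bits. The last differences have mean square $O(1/m)$, so about $U^2/m$ randomly chosen hidden nodes, written down exactly, suffice to estimate their weighted sum. The two costs balance at $m=U/\sqrt N$. Section 3.3 carries out this plan.

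## 3 Optimal bounds for the on-line model

In trial $t$ the learner receives $\mathbf x_t\in X$, makes a prediction, and then receives $y_t$. In this section its run time is unrestricted.

### 3.1 Results

**Definition 1** *For a sequence $\mathcal S$ of examples $(\mathbf x_t,y_t)\in X\times\{\pm1\}$, let $L_A(\mathcal S)$ be the number of mistakes of algorithm $A$. Let $L_{\rm opt}(\mathcal S)$ be the minimum, over $f\in\mathcal F(U)$, of the number of trials with $y_tf(\mathbf x_t)<1$. The sequence is* separated *if $L_{\rm opt}(\mathcal S)=0$.*

*Let $M$ be the best mistake bound of a deterministic algorithm on separated sequences. The* batch dimension *$D$ is the largest size of a subset of $X$ all of whose labelings are separated. Finally, put*
$$\Pi=U\min\{U,\sqrt N\},\qquad 
V=\begin{cases}U^2\ln(eN^d/U^2)&\text{if }U^2\le N^d,\\ (NU^2)^{d/(d+1)}&\text{if }U^2> N^d.\end{cases}$$

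This is the usual margin condition, imposed on the examples presented. Theorem 2(c) of [AKMW96] concerns a smaller class, where a margin is required for every binary vector of hidden outputs.

**Theorem 2** *For every $d$ there is a $U_0$ such that the following holds for all $N\ge d$, $U\ge U_0$ and $P\ge U^2$.*

*(a) There is a deterministic algorithm $A$ such that, for every sequence $\mathcal S$,*
$$L_A(\mathcal S)\le 3L_{\rm opt}(\mathcal S)+O(V+\Pi\ln P).$$

*(b) $D=\Omega(V)$.*

*(c) Every algorithm, even a randomized one, makes $\Omega(\Pi\ln P)$ expected mistakes on some separated sequence.*

*Since $D\le M$, it follows that*
$$M=\Theta(V+\Pi\ln P)=\Theta(D+\Pi\ln P).$$

Next consider the identity transfer function with the square loss and $y_t\in[-1,1]$, or the logistic transfer function with the entropic loss and $y_t\in[0,1]$. The *regret* is the loss of the learner minus the loss of the best network with weighted sum in $\mathcal F(U)$.

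**Theorem 3** *Fix $N\ge d$ and $U>0$. There is a $c>0$ such that, for both losses and all $2\le T\le P\le e^{cT}$, the optimal worst case regret on at most $T$ trials is*
$$\Theta\big(T^{d/(2d+1)}+T^{1/3}(\ln P)^{2/3}\big).$$
*Here the constants depend on $N$, $d$ and $U$.*

Thus precision does not affect the order of the regret as long as $\ln P\le T^{(d-1)/(4d+2)}$.

### 3.2 An algorithm for the threshold transfer function and the discrete loss

Both upper bounds come from rounding networks at random to a fixed codebook.

**Lemma 4** *Let $U\ge4$ and $P\ge U^2$. There is a set $\mathcal C$ of functions $X\to\mathbf R$ with $\ln|\mathcal C|=O(V+\Pi\ln P)$ and the following property. For every $f\in\mathcal F(U)$ there is a random $g\in\mathcal C$ such that, for all $\mathbf x\in X$,*
$$\mathbf E\,g(\mathbf x)=f(\mathbf x),\qquad \operatorname{Var}g(\mathbf x)\le 1/16 .$$

The lemma is proved in Section 3.3. Our algorithm is Weighted Majority [LW94] over $\mathcal C$ (Figure 1).

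> **Parameters:** $N,d,U,P$, and the codebook $\mathcal C$ of Lemma 4.
>
> **Initialization:** Give every $g\in\mathcal C$ weight 1.
>
> **Prediction:** On receiving $\mathbf x_t$, output the weighted majority of the values $\operatorname{sign}g(\mathbf x_t)$.
>
> **Update:** After a mistake, halve the weight of every $g$ with $\operatorname{sign}g(\mathbf x_t)\ne y_t$.

Figure 1: Algorithm $A$ for the discrete loss.

**Proof of Theorem 2(a).** Let $m_g$ count the trials in which both $A$ and $\operatorname{sign}g$ are wrong. Each mistake of $A$ removes at least a quarter of the total weight. Thus $2^{-m_g}\le(3/4)^{L_A}|\mathcal C|$, that is,
$$L_A\log_2(4/3)\le m_g+\log_2|\mathcal C|\qquad\text{for all }g\in\mathcal C.$$
Let $f$ attain $L_{\rm opt}$, and draw $g$ as in Lemma 4. In a trial with $y_tf(\mathbf x_t)\ge1$, Chebyshev's inequality shows that $\operatorname{sign}g$ is wrong with probability at most $1/16$. So $\mathbf E\,m_g\le L_{\rm opt}+L_A/16$. Since $\log_2(4/3)-1/16>1/3$, we get $L_A\le3L_{\rm opt}+3\log_2|\mathcal C|$. □

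### 3.3 Construction and analysis of the codebook

We prove Lemma 4. It suffices to obtain variance $O(1)$, because averaging a constant number of independent copies multiplies $\ln|\mathcal C|$ by at most a constant.

Write $f=U\cdot\mathbf E[\sigma h]$ for a random pair $(\sigma,h)\in\{\pm1\}\times\mathcal H$, putting any unused probability on the zero gate. The logarithm of the number of multisets of size $n$ from at most $k$ objects is at most
$$\ln\binom{n+k}{n}\le\min\big\{n\ln(e+ek/n),\ k\ln(e+en/k)\big\}.\tag{4}$$

If $N\ge U^2$, let $g$ be $U$ times the average of $\lceil U^2\rceil$ independent copies of $\sigma h$. It has mean $f$ and variance at most 1. By (1) and (4), the logarithm of the number of possible outcomes is $O(U^2\ln(eN^d/U^2)+U^2\ln P)$, as required.

Now let $N<U^2$, so that $\Pi=U\sqrt N$. Choose $m=2^J$ with $U/\sqrt N\le m<2U/\sqrt N$. Define a real number $j^*\ge0$ and numbers $W,Q$ by
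$$2^{j^*}=\max\{1,(U^2/N^d)^{1/(d+1)}\},\qquad W=U^22^{-j^*},\qquad Q=N^d2^{j^*d}.$$
Then $Q\ge W$ and $V=W\ln(eQ/W)$. If $j^*>0$, then $Q=W$.

Put $\delta_j=2^{-|j-j^*|/2}$ for $0\le j\le J$, put $\delta_{J+1}=1$, and let
$$n_j=\lceil U^22^{-j}/\delta_j\rceil .$$
We have $\sum_j\delta_j\le8$. Since $2^{J+1}\le4U\le U^2$, the rounding in $n_j$ at most doubles its value.

The codebook consists of all functions
$$g=\sum_{j=0}^{J+1}\frac U{n_j}\sum_{i=1}^{n_j}\sigma^{j,i}\,\Delta_jh^{j,i},\tag{5}$$
where $Z\in X^m$, the signs $\sigma^{j,i}$ and the gates $h^{j,i}\in\mathcal H$ are arbitrary.

*Size.* The choice of $Z$ contributes $mN\ln(2P+1)=O(\Pi\ln P)$ to $\ln|\mathcal C|$. Level $J+1$ contributes at most $n_{J+1}\ln(2|\mathcal H|)$. This is also $O(\Pi\ln P)$, since $n_{J+1}\le U^2/m\le\Pi$ and $N<P$.

Fix $Z$ and a level $j\le J$, and put $r=j-j^*$. The bound in (2) is $k_j=4Q2^{rd}$.

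- If $r\ge0$, then $n_j=\Theta(W2^{-r/2})$. By the first bound in (4), the level contributes $O\big(W2^{-r/2}(r+\ln(eQ/W))\big)$.
- If $r<0$, then $Q=W$ and $n_j=\Theta(W2^{3|r|/2})$. By the second bound in (4), the level contributes $O\big(W2^{-|r|d}(1+|r|)\big)$.

These contributions sum to $O(W\ln(eQ/W))=O(V)$.

*Accuracy.* Fix a distribution $\mu$ on $X$. Draw $Z$ from $\mu^m$ and, independently, let the pairs in (5) be independent copies of $(\sigma,h)$. Given $Z$, the mean of $g$ is $U\sum_j\mathbf E[\sigma\Delta_jh]=f$, and the variances of the summands add. Averaging over $Z$ and $\mathbf x\sim\mu$, we get from (3)
$$\mathbf E\,(g(\mathbf x)-f(\mathbf x))^2\le\sum_j\frac{U^2}{n_j}\,6(d+1)2^{-j}\le6(d+1)\sum_j\delta_j\le48(d+1).$$

The distributions on $\mathcal C$ with mean $f$ form a nonempty compact convex set. The left side above is bilinear in such a distribution and $\mu$. By the minimax theorem, one distribution with mean $f$ satisfies the bound for all $\mu$, and hence at every single $\mathbf x$. □

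### 3.4 The lower bound for the batch dimension

We prove Theorem 2(b). For $N=d$ it is known [AGHM23]. Call a list $Z$ of patterns *free* if for every $\mathbf w\in\mathbf R^Z$ some $f\in\mathcal F(U)$ satisfies
$$\langle\mathbf w,f\rangle:=\sum_{\mathbf x\in Z}w_{\mathbf x}f(\mathbf x)\ge\|\mathbf w\|_1.$$
The restrictions of $\mathcal F(U)$ to a free list form a compact convex set, and no hyperplane separates a vector of $\{\pm1\}^Z$ from this set. So every such vector is matched exactly by some $f\in\mathcal F(U)$, and $D\ge|Z|$.

We use two lemmas. The first is a form of Alexander's inequality [Ale90].

**Lemma 5** *There is a $c=c(d)\in(0,1]$ such that for all real weights $\mathbf v$ on $\{0,\dots,2q-1\}^d$, some threshold function $h$ satisfies $|\langle\mathbf v,h\rangle|\ge c\|\mathbf v\|_2/\sqrt q$.*

**Proof.** Add the point $(-1,\dots,-1)$ with weight $-\sum_av_a$. This does not decrease $\|\mathbf v\|_2$. It at most doubles $\max_h|\langle\mathbf v,h\rangle|$, since the constant 1 is a threshold function. So we may assume $\sum_av_a=0$.

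Choose $h$ with a uniformly random unit normal and a uniformly random threshold in $[-2q\sqrt d,2q\sqrt d]$. It separates $a$ from $a'$ with probability $c'\|a-a'\|_2/q$, where $c'>0$ depends only on $d$. We have
$$\langle\mathbf v,h\rangle^2=-\tfrac12\sum_{a,a'}v_av_{a'}(h(a)-h(a'))^2 .$$
Together with the identity $|z|=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-sz^2})s^{-3/2}ds$, this gives
$$\mathbf E\langle\mathbf v,h\rangle^2=\frac{c'}{4\sqrt\pi\,q}\int_0^\infty\Big(\sum_{a,a'}v_av_{a'}e^{-s\|a-a'\|_2^2}\Big)s^{-3/2}\,ds .$$
The inner sum is nonnegative because the Gaussian kernel is positive semidefinite. For $s\ge s_0(d)$ we have $\sum_{a\in\mathbf Z^d\setminus\{0\}}e^{-s\|a\|_2^2}\le1/2$. The inner sum is then at least $\|\mathbf v\|_2^2/2$, by diagonal dominance. □

**Lemma 6 ([Sch81])** *There is an absolute constant $c_0\in(0,1]$ such that for every $n\ge1$ there is a $\pm1$ matrix $\Gamma$ with $n'=\lceil c_0n\rceil$ rows and $n$ columns $\Gamma_j$ which satisfies $\frac1n\sum_j|\langle\mathbf w,\Gamma_j\rangle|\ge c_0\|\mathbf w\|_2$ for all $\mathbf w\in\mathbf R^{n'}$.*

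The tensor power $\Gamma^{\otimes d}$ has the same property with constant $c_0^d$. Indeed, suppose $\Gamma'$ has it with constant $c_0'$, and let $\mathbf w$ have rows $\mathbf w_i$. Averaging over columns and using the convexity of the norm, we get
$$\mathbf E_{j,k}\Big|\sum_i\Gamma_{ij}\langle\mathbf w_i,\Gamma'_k\rangle\Big|\ge c_0\,\mathbf E_k\Big(\sum_i\langle\mathbf w_i,\Gamma'_k\rangle^2\Big)^{1/2}\ge c_0\Big(\sum_i\big(\mathbf E_k|\langle\mathbf w_i,\Gamma'_k\rangle|\big)^2\Big)^{1/2}\ge c_0c_0'\|\mathbf w\|_2 .$$

From now on, $H_n$ denotes a Hadamard matrix of order $n$, and unused inputs are set to 0. Let $c$ be the constant of Lemma 5.

*Case 1: $c^2U^2\ge N^d$.* Let $n$ be the largest power of two with $n\le N/d$, and let $q=\lfloor(c^2U^2/N^d)^{1/(d+1)}\rfloor$. Let $Z_1$ consist of the vectors $2a\mathbf 1+\mathbf r$, where $a\in\{0,\dots,q-1\}$ and $\mathbf r$ is a row of $H_n$ with $-1$ replaced by 0. Put $Z=Z_1^d$, using $d$ groups of $n$ inputs. Then $Z\subseteq X$ and $|Z|=(nq)^d=\Omega(V)$.

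Two different vectors of $Z_1$ agree in half of their coordinates if they have the same $a$, and in none otherwise. The matrix of agreement fractions therefore has all eigenvalues at least $1/2$. Let the projection $p$ select one random input from each group. The matrix $\big(\Pr[p(\mathbf x)=p(\mathbf x')]\big)_{\mathbf x,\mathbf x'\in Z}$ is the $d$-th tensor power of the agreement matrix.

Given $\mathbf w\in\mathbf R^Z$, the projected weights $v_a=\sum_{p(\mathbf x)=a}w_{\mathbf x}$ thus satisfy $\mathbf E\|\mathbf v\|_2^2\ge2^{-d}\|\mathbf w\|_2^2$. By Lemma 5, some $h\in\mathcal H$ has
$$|\langle\mathbf w,h\rangle|\ge\frac{c\|\mathbf w\|_2}{\sqrt{2^dq}}\ge\frac{c\|\mathbf w\|_1}{\sqrt{(2n)^dq^{d+1}}}.$$
For $d\ge2$ we have $2n\le N$, so the right side is at least $\|\mathbf w\|_1/U$ and $Z$ is free. For $d=1$ and $N\ge2$, use $n/2$ in place of $n$. For $d=N=1$, the projection is the identity and the factor $2^d$ does not arise.

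*Case 2: $c^2U^2<N^d$.* Let $n=\lfloor c_1U^{2/d}\rfloor$. Choose the constant $c_1\le1/d$ so small that $n\le N/(2d)$ and $(2/c_0)^dn^{d/2}\le U$. For $U\ge U_0$ we have $n\ge1$. Put $\ell=\lfloor\log_2(N/(dn))\rfloor\ge1$.

Use inputs named $(1,j,\mathbf b)$ and $(l,j)$, where $j\le n$, $\mathbf b\in\{\pm1\}^\ell$ and $2\le l\le d$. There are at most $dn2^\ell\le N$ of them. The list $Z$ has one pattern for each $\tau\le\ell$ and each $i\in\{1,\dots,n'\}^d$. In this pattern, input $(1,j,\mathbf b)$ equals $b_\tau\Gamma_{i_1j}$ and input $(l,j)$ equals $\Gamma_{i_lj}$. Thus
$$|Z|=\ell n'^d=\Omega\big(U^2\max\{1,\ln(N^d/U^2)\}\big)=\Omega(V).$$

For $j=(j_1,\dots,j_d)$, let $\chi_{j,\mathbf b}$ be the product of the inputs $(1,j_1,\mathbf b),(2,j_2),\dots,(d,j_d)$. On $Z$ it is a signed sum of $2^d$ conjunctions, so it agrees with a member of $\mathcal F(2^d)$.

Split $\mathbf w\in\mathbf R^Z$ into parts $\mathbf w_\tau$. For each $j$, choose $b_\tau=\operatorname{sign}\langle\mathbf w_\tau,\Gamma^{\otimes d}_j\rangle$. Then
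$$\mathbf E_j\langle\mathbf w,\chi_{j,\mathbf b}\rangle=\sum_\tau\mathbf E_j|\langle\mathbf w_\tau,\Gamma_j^{\otimes d}\rangle|\ge c_0^d\sum_\tau\|\mathbf w_\tau\|_2\ge c_0^dn^{-d/2}\|\mathbf w\|_1\ge\frac{2^d}U\|\mathbf w\|_1 .$$
Multiplying the best $\chi_{j,\mathbf b}$ by $U/2^d$ shows that $Z$ is free. □

### 3.5 The lower bound for the price of a bit

The adversary plays the following *game of order $K$* for every digit of the inputs. A vector $\mathbf b\in\{\pm1\}^K$ is hidden, and $\mathbf z=H_K\mathbf b/\sqrt K$. An index $i$ is *usable* if $\theta\le|z_i|\le1/\theta$. The usable indices are presented in increasing order. For each of them, the learner predicts $\operatorname{sign}z_i$ and is then told this sign.

**Lemma 7** *There are absolute constants $\theta,\gamma\in(0,1/2]$ and $K_0\ge1$ with the following property. If $K=1$ or $K\ge K_0$, and $\mathbf b$ is uniformly random, then every learner makes at least $\gamma K$ expected mistakes in the game.*

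**Proof.** The case $K=1$ is clear. By fixing its coins, we may assume that the learner is deterministic.

Choose $\beta\in(0,1/4]$ such that $\big(\sum_{i\le\beta K}\binom Ki\big)^2\le e^{K/1024}$ for all $K$. Each $z_i$ is a normalized sum of $K$ random signs. By the central limit theorem we can choose $\theta$ and $K_0$ so that, for $K\ge K_0$,
$$\Pr[i\text{ is unusable}]\le\beta/10,\qquad\Pr[|z_i|<1/4]\le1/5,\qquad e^{-K/1024}\le1/6 .$$
Call $\mathbf b$ *typical* if at most $\beta K$ indices are unusable and at most $K/2$ indices have $|z_i|<1/4$. By Markov's inequality, $\mathbf b$ is typical with probability at least $1/2$.

Let $y_i=\operatorname{sign}z_i$ for usable $i$, and $y_i=0$ otherwise. For typical $\mathbf b$ we have $\langle\mathbf y,\mathbf z\rangle\ge K/16$. The vector $\mathbf y$ can be recovered from the set of unusable indices and the set of mistakes, by simulating the learner. So the typical $\mathbf b$ that cause at most $\beta K$ mistakes give rise to at most $e^{K/1024}$ vectors $\mathbf y$.

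For each fixed $\mathbf y\in\{0,\pm1\}^K$ we have $\|H_K^{\mathsf T}\mathbf y/\sqrt K\|_2^2\le K$. Hoeffding's inequality gives $\Pr[\langle\mathbf y,\mathbf z\rangle\ge K/16]\le e^{-K/512}$. Hence the probability that $\mathbf b$ is typical and causes at most $\beta K$ mistakes is at most $1/6$. More than $\beta K$ mistakes occur with probability at least $1/3$, and we take $\gamma=\beta/3$. □

**Proof of Theorem 2(c).** Assume $U\ge8/\theta$. Let $K$ be the largest power of two covered by Lemma 7 with $K\le\min\{N,(\theta U/8)^2\}$. Then $K=\Theta(\min\{N,U^2\})$. Put
$$q=\lfloor\theta U/(8\sqrt K)\rfloor\ge1,\qquad B=\lfloor\tfrac12\log_2P\rfloor .$$
Draw independent uniform vectors $\mathbf b^{a,\tau}\in\{\pm1\}^K$ for $1\le a\le q$ and $1\le\tau\le B$. Set
$$c_a=(2a-1)2^B,\qquad\alpha_{a,j}=c_a+\sum_{\tau=1}^Bb_j^{a,\tau}2^{B-\tau}.$$
Let $\psi_{a,j}(\xi)=\operatorname{sign}(\xi)\operatorname{sign}(\alpha_{a,j}-|\xi|)$ if $\big||\xi|-c_a\big|<2^B$, and let $\psi_{a,j}(\xi)=0$ otherwise. The jumps of this step function have total size 8. Therefore
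$$f(\mathbf x)=\frac1{\theta\sqrt K}\sum_{a=1}^q\sum_{j=1}^K\psi_{a,j}(x_j)$$
belongs to $\mathcal F(U)$.

For each $a$, and for $\tau=1,\dots,B$ in this order, play the game with $\mathbf b^{a,\tau}$. Index $i$ is presented as the pattern
$$x_j=(H_K)_{ij}\Big(c_a+\sum_{\tau'<\tau}b_j^{a,\tau'}2^{B-\tau'}\Big),\qquad j=1,\dots,K.$$
Here $|x_j|<q2^{B+1}\le P$, and $\psi_{a',j}(x_j)=0$ for $a'\ne a$. The sign of $\alpha_{a,j}-|x_j|$ is its leading digit $b_j^{a,\tau}$. Hence $f(\mathbf x)=z_i/\theta$, and every presented example satisfies
$$1\le y_tf(\mathbf x_t)\le\theta^{-2}.\tag{6}$$

The pattern for $i$ depends only on $i$ and the vectors of earlier games. So Lemma 7 applies to each game, conditioned on the earlier ones. The expected number of mistakes is at least $\gamma KqB=\Omega(U\sqrt K\ln P)=\Omega(\Pi\ln P)$. □

### 3.6 The linear and the logistic transfer function

We prove Theorem 3 by the usual passage from covers and trees to regret (compare [RS14]). Define $U'>0$ and $\Lambda$ by
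$$\Lambda=U'^{\,2d/(d+1)}+U'\ln P,\qquad U'^2\Lambda=T .$$
Then $U'=\Theta\big(\min\{T^{(d+1)/(4d+2)},(T/\ln P)^{1/3}\}\big)$, so $\Lambda=T/U'^2$ has the order claimed for the regret. If the constant $c$ of the theorem is small, then $U'\ge\max\{4,U_0,N^{d/2}\}$. Also $U'^2\le T\le P$. The preceding results thus apply to $\mathcal F(U')$, with $V+\Pi\ln P=\Theta(\Lambda)$.

*Upper bound.* Multiply the codebook for $\mathcal F(U')$ by $U/U'$. Every $f\in\mathcal F(U)$ then has an unbiased rounding with variance at most $(U/U')^2$. As functions of the weighted sum, both losses have second derivative at most 2. So on any sequence of at most $T$ trials, some codeword has loss at most that of $f$ plus $T(U/U')^2=U^2\Lambda$.

For the square loss, clip the codewords to $[-1,1]$, which cannot increase their loss. Both losses are then exp-concave in the prediction. Exponential weighting therefore has regret $O(\ln|\mathcal C|)=O(\Lambda)$ against the best codeword [CL06, Section 3.3].

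*Lower bound.* Consider the sequences that satisfy (6) for some $f\in\mathcal F(U')$. By Sections 3.4 and 3.5, they force $\Omega(\Lambda)$ mistakes on every deterministic learner. Littlestone's characterization of mistake bounds [Lit88] also holds for partial functions [AHHM21]. It yields a complete binary tree of patterns, of depth $\Omega(\Lambda)$, each of whose paths is such a sequence. Truncate the tree to depth at most $\Lambda$.

Walk down the tree. At each node, present its pattern $r=\lfloor U'^2\rfloor$ times, with independent random signs $\xi_1,\dots,\xi_r$. The desired outputs are $\xi_i$ for the square loss and $(1+\xi_i)/2$ for the entropic loss. Then follow the edge labeled $\operatorname{sign}\sum_i\xi_i$. This takes at most $T$ trials, and no learner has smaller expected loss than the zero network.

Let $f$ satisfy (6) on the resulting path, and put $\kappa=\min\{U,\theta^4/8\}$. Then $\kappa f/U'\in\mathcal F(U)$. For a weighted sum $z$, the two losses are
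$$1-2\xi z+z^2\qquad\text{and}\qquad\ln(1+e^{-\xi z})\le\ln2-\xi z/2+z^2/8 .$$
So at each node the network $\kappa f/U'$ improves on the zero network by at least
$$\frac\kappa{2U'}\Big|\sum_i\xi_i\Big|-\kappa^2\theta^{-4}.$$
By Khinchin's inequality, $\mathbf E|\sum_i\xi_i|\ge\sqrt{r/2}\ge U'/2$. The expected improvement per node is at least $\kappa/8$, so the regret is $\Omega(\Lambda)$. □

## 4 The price for polynomial time algorithms

We begin with the assumption and the result.

**Definition 8** *An on-line algorithm for fan-in $d$ runs in* polynomial time *if trial $t$ takes time polynomial in $t$, $N$, $U$ and $\ln P$. The algorithm may be randomized, and the polynomial may depend on $d$ in any way.*

*A* local generator *is a family of maps $G:\{\pm1\}^n\to\{\pm1\}^{\lceil n^{1+\eta}\rceil}$, for a constant $\eta>0$, with two properties. Each output depends on a bounded number of inputs. Every family of polynomial size circuits distinguishes $G(\mathbf a)$, for uniform $\mathbf a$, from a uniform string with advantage $o(1)$.*

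The existence of local generators is a standard cryptographic assumption [DV21, JLS21]. The usual candidate is due to Goldreich [Gol00].

**Theorem 9** *Assume that a local generator exists. For every $\varepsilon>0$ there are a fan-in $d>2/\varepsilon$ and a constant $c>0$ with the following property. Let $A$ run in polynomial time, and let $C\ge1$. For all sufficiently large integers $U$, and all $N,P$ with*
$$U^\varepsilon\le N\le U^C,\qquad U^2\le P\le2^{U^C},$$
*there is a separated sequence on which $A$ makes at least $cU^2\ln P$ expected mistakes.*

This bound is attained. Theorem 2(a) of [AKMW96] gives an algorithm for the logistic transfer function with run time $O(\binom Ndt^{d+1})$ in trial $t$. Its entropic loss is at most $4/3$ times that of the best network, plus $R=3d^2U^2\ln(16dNP)$. By continuity, the desired outputs may be 0 and 1.

Threshold its predictions at $1/2$, and update it only after mistakes. On a separated sequence, each mistake costs it at least $\ln2$ and costs the separating network at most $\ln(1+1/e)$. Since $\ln2-\frac43\ln(1+1/e)>\frac14$, it makes at most $4R$ mistakes. Together with Theorems 2 and 9, this gives the following.

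**Corollary 10** *Under the assumption and in the range of Theorem 9, the best polynomial time mistake bound is $\Theta(U^2\ln P)$. In particular, for $N=\lceil U^\varepsilon\rceil$ and $P=2^U$ it is $\Theta(U^3)$, whereas $M=O(U^{2+\varepsilon})$.*

The exponent $3/2$ approached by this gap is the largest possible when $U^{2/d}\le N\le P$. There Theorem 2 gives $M=\Omega(U^2+U\ln P)$, so $R=O(M^{3/2})$.

**Proof of Theorem 9.** The game of Section 3.5 used a separate input for each of its $K$ hidden bits. We now generate these bits from a short seed, and address the rows of $H_K$ by few inputs.

*Parameters.* Fix an integer $s>2/\varepsilon$. Compose the generator with itself a constant number of times and discard surplus outputs. By the hybrid argument, this gives a pseudorandom map $G:\{\pm1\}^n\to\{\pm1\}^{n^s}$ in which each output reads at most $k$ inputs, for a constant $k$. Set $d=k+s+1$.

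Let $n$ be the largest power of two with $2^{k+s}n^{s/2}\le\theta U$. Put
$$K=n^s=\Theta(U^2),\qquad H_K=H_n^{\otimes s},\qquad B=\lfloor\log_{k+2}P\rfloor,\qquad\lambda_\tau=(k+2)^{B-\tau}.$$
Index the rows and columns of $H_K$, and the outputs of $G$, by $\{1,\dots,n\}^s$. For each output $j$, fix a set $I_j$ of exactly $k$ seed positions that contains those read by $G_j$.

We use inputs $x_0,x_1,\dots,x_n$, and inputs $v_{l,r}$ for $l\le s$ and $r\le n$. Their number is $O(U^{2/s})$, which is at most $N$ for large $U$.

*The network.* Draw independent uniform seeds $\mathbf a^1,\dots,\mathbf a^B\in\{\pm1\}^n$, and let $\alpha_r=\sum_{\tau=1}^B\lambda_\tau a_r^\tau$. For each output $j=(j_1,\dots,j_s)$, each $\sigma\in\{\pm1\}^{I_j}$ and each $\rho\in\{\pm1\}^s$, let the gate $h_{j,\sigma,\rho}$ output 1 exactly when
$$\sum_{r\in I_j}\sigma_r(\alpha_r-x_r)+\sum_{l=1}^s\rho_l\,v_{l,j_l}\ \ge\ (k+s-1)\,x_0 .\tag{7}$$
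This gate has fan-in $d$. The function
$$f=\frac1{\theta\sqrt K}\sum_{j,\sigma,\rho}G_j(\sigma)\,\rho_1\cdots\rho_s\,h_{j,\sigma,\rho}$$
has total output weight $2^{k+s}\sqrt K/\theta\le U$.

*The examples.* In phase $\tau=1,\dots,B$, play the game of order $K$ with $\mathbf b=G(\mathbf a^\tau)$. Index $i=(i_1,\dots,i_s)$ is presented as the pattern
$$x_0=\lambda_\tau,\qquad x_r=\sum_{\tau'<\tau}\lambda_{\tau'}a_r^{\tau'},\qquad v_{l,r}=\lambda_\tau\,(H_n)_{i_l,r}.\tag{8}$$
All of these values lie in $\mathbf Z_P$.

On this pattern, $(\alpha_r-x_r)/\lambda_\tau$ differs from $a_r^\tau$ by less than $1/(k+1)$. Suppose that exactly $\nu$ of the $k+s$ equations
$$\sigma_r=a_r^\tau\quad(r\in I_j),\qquad\rho_l=(H_n)_{i_l,j_l}\quad(l\le s)$$
fail. Then the left side of (7), divided by $\lambda_\tau$, differs from $k+s-2\nu$ by less than 1. So the gate outputs 1 if and only if $\nu=0$. Consequently the value of $f$ on the pattern is
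$$\frac1{\theta\sqrt K}\sum_j(H_K)_{ij}\,G_j(\mathbf a^\tau)=z_i/\theta .$$
Only usable indices are presented, so the single network $f$ separates the whole sequence.

*The distinguisher.* Let $\bar M$ be the expected number of mistakes of $A$ on this random sequence. Given a string $\mathbf b\in\{\pm1\}^K$, perform the following test.

1. Choose a phase $\tau$, an index $i$, and seeds $\mathbf a^1,\dots,\mathbf a^{\tau-1}$ uniformly at random.
2. Run $A$ through phases $1,\dots,\tau-1$.
3. Run phase $\tau$ with the given $\mathbf b$ as the hidden vector.
4. Accept if $i$ is presented in phase $\tau$ and $A$ errs on it.

Step 3 is possible because the patterns (8) involve neither $\mathbf a^\tau$ nor any later seed. The test takes time polynomial in $n$, since $U$, $N$ and $\ln P$ are polynomially bounded in $n$.

If $\mathbf b=G(\mathbf a)$ for a uniform $\mathbf a$, the test accepts with probability $\bar M/(KB)$. If $\mathbf b$ is uniform, it accepts with probability at least $\gamma$, by Lemma 7.

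Suppose that for infinitely many $U$ some admissible $N,P$ gave $\bar M<\gamma KB/2$. Fixing these parameters and the best random choices, we would obtain polynomial size circuits with advantage at least $\gamma/2$ for infinitely many $n$. This contradicts the pseudorandomness of $G$. Hence $\bar M\ge\gamma KB/2=\Omega(U^2\ln P)$ for all large $U$, and some choice of the seeds gives the required sequence. □

## 5 Conclusion

For depth two networks of constant fan-in, a bit of input precision costs $\Theta(U\min\{U,\sqrt N\})$ mistakes, and this cost is added to the batch dimension. The price $U^2$ charged in [AKMW96] is optimal for unrestricted learners exactly when $N=\Omega(U^2)$. If local generators exist, it is optimal for polynomial time learners already when $N=U^\varepsilon$, for a suitable constant fan-in.

Our hard instances need a growing number of inputs to hold the seed. It remains open whether, for fixed $N$, a polynomial time learner can attain the price $O(U)$. The first case to examine is $N=d=2$.

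## References

[ABM19] N. Alon, R. Bassily, and S. Moran. Limits of private learning with access to public data. *NeurIPS*, 2019.

[AGHM23] N. Alon, A. Gonen, E. Hazan, and S. Moran. Boosting simple learners. *TheoretiCS*, 2023.

[AHHM21] N. Alon, S. Hanneke, R. Holzman, and S. Moran. A theory of PAC learnability of partial concept classes. *FOCS*, 2021.

[AKMW96] P. Auer, S. Kwek, W. Maass, and M. K. Warmuth. Learning of depth two neural networks with constant fan-in at the hidden nodes. *COLT*, pages 333–343, 1996.

[Ale90] R. Alexander. Geometric methods in the study of irregularities of distribution. *Combinatorica*, 10, 1990.

[BDGR22] A. Block, Y. Dagan, N. Golowich, and A. Rakhlin. Smoothed online learning is as easy as statistical learning. *COLT*, 2022.

[BKST25] G. Blanc, C. Koch, C. Strassle, and L.-Y. Tan. Computational-statistical tradeoffs from NP-hardness. arXiv:2507.13222, 2025.

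[Blu94] A. Blum. Separating distribution-free and mistake-bound learning models over the Boolean domain. *SIAM J. Comput.*, 23, 1994.

[Car97] B. Carl. Metric entropy of convex hulls in Hilbert spaces. *Bull. London Math. Soc.*, 29, 1997.

[CL06] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games.* Cambridge University Press, 2006.

[Cov65] T. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electronic Computers*, 14, 1965.

[DV21] A. Daniely and G. Vardi. From local pseudorandom generators to hardness of learning. *COLT*, 2021.

[FX15] V. Feldman and D. Xiao. Sample complexity bounds on differentially private learning via communication complexity. *SIAM J. Comput.*, 44, 2015.

[Gol00] O. Goldreich. Candidate one-way functions based on expander graphs. ECCC TR00-090, 2000.

[HLW94] D. Haussler, N. Littlestone, and M. K. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 115, 1994.

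[HYZ12] Z. Huang, K. Yi, and Q. Zhang. Randomized algorithms for tracking distributed count, frequencies, and ranks. *PODS*, 2012.

[JLS21] A. Jain, H. Lin, and A. Sahai. Indistinguishability obfuscation from well-founded assumptions. *STOC*, 2021.

[Lit88] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2, 1988.

[LS26] R. Livni and S. Singla. Adversarial online classification with a preview. arXiv:2608.29503, 2026.

[LW94] N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Information and Computation*, 108, 1994.

[Mak96] Y. Makovoz. Random approximants and neural networks. *J. Approx. Theory*, 85, 1996.

[MT94] W. Maass and G. Turán. How fast can a threshold gate learn? In *Computational Learning Theory and Natural Learning Systems*, vol. 1. MIT Press, 1994.

[Pis81] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–81.

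[RS14] A. Rakhlin and K. Sridharan. Online nonparametric regression. *COLT*, 2014.

[Sch81] G. Schechtman. Random embeddings of Euclidean spaces in sequence spaces. *Israel J. Math.*, 40, 1981.
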